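\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{\bf Exact worst-case rates for the order statistics of a process with a regenerative structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rootz\'en and Soja-Kukie\l a approximate the law of the $q$-th largest of $n$ values of a regenerative process by a formula built from the maxima over one cycle. We find the order of the worst-case error of this formula, for fixed $q$, a fixed nondegenerate cycle length law with finite mean, and a sample starting at a regeneration. If cycle lengths and cycle maxima are only assumed to be i.i.d.\ separately, the order is the Ky Fan rate in the renewal law of large numbers. If they are also jointly stationary, it is the $L^1$ rate. If they are jointly i.i.d., it is the mean length of the longest of $n$ cycles divided by $n$. The first two lower bounds assume that cycles have length at least $q$, which is no restriction for maxima. For bounded cycle lengths the three orders are $\sqrt{(\log n)/n}$, $1/\sqrt n$ and $1/n$.
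\end{abstract}

\section{Introduction}

Consider random variables $X=\{X_n:n\geqslant 1\}$ and integer random times $0=S_0<S_1<\ldots$. The $k$-th cycle is $(X_j:S_{k-1}<j\leqslant S_k)$ and has length $Y_k:=S_k-S_{k-1}$. Fix $q\geqslant 1$. We write $M_n^{(q)}$ for the $q$-th largest of $X_1,\ldots,X_n$, $\zeta_k$ for the maximum of the $k$-th cycle, and $Z_k$ for the vector of its $q$ largest values. Missing order statistics equal $-\infty$.

Throughout, $Y$ is a nondegenerate random variable with values in $\{1,2,\ldots\}$ and $\mu:=\E Y<\infty$. We distinguish three classes of processes, $\cA\supset\cS\supset\cI$:
\begin{enumerate}
\item $X\in\cA$ if the $Y_k$ are i.i.d.\ copies of $Y$ and the $Z_k$ are i.i.d., with arbitrary dependence between the two sequences;
\item $X\in\cS$ if, in addition, the sequence of pairs $(Y_k,Z_k)$ is stationary;
\item $X\in\cI$ if, in addition, these pairs are i.i.d.
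\end{enumerate}
Membership in $\cA$ is the \emph{$q$-max-regenerative structure} of Soja-Kukie\l a \cite{SK}, with a regeneration at the start of the sample. The class $\cI$ corresponds to the usual assumption (see \cite{AS} and \cite[Section 3]{DJL}) and covers Markov chains started from an atom.

Put $G(x):=\P(\zeta_1\leqslant x)^{1/\mu}$. The \emph{cluster size} at level $x$ is the number of values above $x$ in a cycle, conditioned to be positive. Let $\gamma_{q,j}(x)$ be the probability that $j$ independent cluster sizes add up to less than $q$, and define
\[
\Pi_n(x):=G(x)^n\sum_{j=0}^{q-1}\frac{(-n\log G(x))^j}{j!}\gamma_{q,j}(x),\qquad
\Delta_n(X):=\sup_{x\in\mathbb R}\left|\P\big(M_n^{(q)}\leqslant x\big)-\Pi_n(x)\right|,
\]
with $\Pi_n(x):=G(x)$ when $G(x)\in\{0,1\}$. The following theorem is \cite[Theorem 2]{SK}; the case $q=1$ goes back to Rootz\'en \cite[Theorem 3.1]{RO}.

\begin{thm}\label{OLD}
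If $X\in\cA$, then $\Delta_n(X)\to0$ as $n\to\infty$.
\end{thm}

We ask what rate can be added to Theorem \ref{OLD}. Let $N_n:=\max\{k:S_k\leqslant n\}$, $W_n:=\mu N_n/n-1$ and
\[
\kappa_n:=\inf\{\delta>0:\P(|W_n|>\delta)\leqslant\delta\},\qquad
b_n:=\E\left|\frac{S_n}{n}-\mu\right|,\qquad
a_n:=\frac1n\E\max_{k\leqslant n}Y_k .
\]
These sequences depend only on the law of $Y$. With no moment condition beyond $\mu<\infty$, we prove that
\begin{equation}\label{MAIN}
\sup_{X\in\cA}\Delta_n(X)\asymp\kappa_n,\qquad
\sup_{X\in\cS}\Delta_n(X)\asymp b_n,\qquad
\sup_{X\in\cI}\Delta_n(X)\asymp a_n,
\end{equation}
where the first two lower bounds assume $Y\geqslant q$ almost surely. For example, if $q=1$ and $Y$ is uniform on $\{1,2\}$, the first supremum is asymptotic to $e^{-1}\sqrt{(\log n)/(6n)}$, and the other two have orders $n^{-1/2}$ and $n^{-1}$.

We also give lower bounds for single processes. If $Y\geqslant q$, one process in $\cA$ has error of order $\kappa_n$ infinitely often, and one has error at least of order $b_n$ for all large $n$. If $Y$ is unbounded, one Markov chain has error of order $a_n$ for all large $n$.

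Limit theorems for extremes with a dependent random sample size go back to Barndorff-Nielsen \cite{BN}. Basrak and \v Spoljari\'c \cite{BS} treat all upper order statistics up to a renewal time, with arbitrary dependence when the mean is finite. Like Theorem \ref{OLD}, these results give no rate. The closest quantitative work assumes independent cycles. For $q=1$, the theory of geometric sums bounds the error in the exponential approximation of a first exceedance time; see Kalashnikov \cite{KAL}. Erhardsson \cite{E1,E2} gives compound Poisson bounds for stationary Markov chains and renewal reward processes, in terms of moments involving the cycle length and the reward. Our upper bound for $\cI$ is in the spirit of these results. To our knowledge, the rates for $\cA$ and $\cS$, and the exact order for $\cI$ for each cycle length law, are new. A related question for the central limit theorem with a dependent random index was studied by Landers and Rogge \cite{LR}.

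In Section \ref{RES} we prove (\ref{MAIN}) as Theorems \ref{TA}, \ref{TS} and \ref{TI}. Corollary \ref{FREE} concerns other choices of the approximating formula. Explicit rates and constants are computed in Section \ref{EX}.

\section{Results}\label{RES}

We write $m:=n/\mu$ and always take $n$ large. Positive constants $c,C$ may change from line to line. They depend only on $q$, the law of $Y$, and the parameters $s,r$ where these occur. Besides $N_n$ we use $\nu_n:=\min\{k:S_k\geqslant n\}\leqslant n$.

We first collect some standard facts. Since $\sup_j\P(S_k=j)\leqslant Ck^{-1/2}$, we also have $\P(N_n=k)\leqslant C\mu k^{-1/2}$, and so
\begin{equation}\label{ROOT}
\kappa_n\geqslant cn^{-1/2},\qquad b_n\geqslant cn^{-1/2}.
\end{equation}
Moreover $\kappa_n\to0$ and $\P(|W_n|>\kappa_n)\leqslant\kappa_n$. The sequence $nb_n$ is nondecreasing and subadditive. Let $d$ be the greatest common divisor of the values of $Y$. By the renewal theorem, $u_j:=\P(S_k=j\text{ for some }k)$ tends to $d/\mu<1$ along multiples of $d$.

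Let $Q$ be the nonincreasing function on $(0,1)$ for which $Q(U)$ has the law of $Y$ when $U$ is uniform, and put
\[
\omega(p):=\int_0^pQ(u)\,du,\qquad \eps_n:=\E[Y\min(1,Y/n)].
\]
The function $\omega$ is concave, $pQ(p)\leqslant\omega(p)$, and $\E[Y;B]\leqslant\omega(\P(B))$ for every event $B$. Also $a_n=\int_0^1Q(u)(1-u)^{n-1}du$. Splitting the integrals at $p$ and at $1/n$ gives
\begin{equation}\label{OM}
\E[Y\min(1,pY)]\leqslant(1+\mu)\omega(p),\qquad a_n\asymp\omega(1/n),\qquad 1/n\leqslant\eps_n\leqslant Ca_n .
\end{equation}
Finally, $\E(S_{\nu_n}-n)=\sum_{t=1}^nu_{n-t}\E(Y-t)_+$. The numbers $\E(Y-t)_+$ decrease in $t$, and their sum over $1\leqslant t\leqslant n$ lies between $(n\eps_n-\mu)/2$ and $n\eps_n$. Among any $d$ consecutive values $t\leqslant n/2$, one has $u_{n-t}\geqslant c$. Hence
\begin{equation}\label{OVER}
cn\eps_n-C\leqslant\E(S_{\nu_n}-n)\leqslant n\eps_n ,
\end{equation}
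where the upper bound holds for every $n\geqslant1$.

Now let $X\in\cA$ and fix a level $x$ with $p:=\P(\zeta_1>x)>0$; when $p=0$ there is no error. Let $K_k$ be the number of coordinates of $Z_k$ above $x$, and $T:=\min\{k:K_1+\cdots+K_k\geqslant q\}$. Then
\begin{equation}\label{SAND}
\{T>N_n+1\}\subset\{M_n^{(q)}\leqslant x\}\subset\{T>N_n\}.
\end{equation}
Write $\gamma_j:=\gamma_{q,j}(x)$, $H(\lambda):=e^{-\lambda}\sum_{j<q}\gamma_j\lambda^j/j!$ and $c_q:=q^qe^{-q}/(q-1)!$.

\begin{lem}\label{POI}
For $\lambda\geqslant0$ we have $0\leqslant-\lambda H'(\lambda)\leqslant c_q$ and $H(\lambda)+|H'(\lambda)|+|H''(\lambda)|\leqslant Ce^{-\lambda/2}$. Uniformly in $X$ and $x$,
\[
\P(T>k)=H(kp)+O(1/k),\qquad \Pi_n(x)=H(mp)+O(1/n).
\]
\end{lem}

\begin{proof}
As $1=\gamma_0\geqslant\cdots\geqslant\gamma_q=0$, the function $-H'$ is a convex combination of the densities $\lambda^{j-1}e^{-\lambda}/(j-1)!$, $1\leqslant j\leqslant q$. The first assertions follow, because $e^{-1}=c_1<c_2<\cdots$.

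Next, $\P(T>k)=\sum_{j<q}\gamma_j\binom kjp^j(1-p)^{k-j}$ and $\Pi_n(x)=H(-m\log(1-p))$. For $p>1/2$ all the quantities compared are exponentially small. For $p\leqslant1/2$ we use $0\leqslant-\log(1-p)-p\leqslant p^2$. It gives $|\Pi_n(x)-H(mp)|\leqslant Cmp^2e^{-mp/2}\leqslant C/n$. With $\lambda=kp$ it also gives
\[
\binom kjp^j(1-p)^{k-j}=\frac{\lambda^je^{-\lambda}}{j!}\Big(1+O\Big(\frac{1+\lambda^2}{k}\Big)\Big),\qquad j<q.\qedhere
\]
\end{proof}

The next lemma is the integer form of a result of Makarov \cite{MAK} and R\"uschendorf \cite{RUS}.

\begin{lem}\label{COUP}
Any two integer random variables $T,N$ can be coupled so that
\[
\P(T>N)\geqslant\delta:=\inf_{k\in\mathbb Z}\{\P(T>k)+\P(N<k)\}.
\]
\end{lem}

\begin{proof}
Note that $\delta\leqslant1$. For $\xi$ uniform on $(0,1)$, let $N$ be the $\xi$-quantile of its law and $T$ the $(\xi+1-\delta \bmod 1)$-quantile of its law. If $\xi<\delta$ and $N=k$, then $\P(N<k)<\xi$. Hence $\P(T\leqslant k)<\xi+1-\delta$, and so $T>k$.
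\end{proof}

We begin with the hypotheses of Theorem \ref{OLD} alone. Put
\[
L_n^{\pm}:=\inf_{t\geqslant0}\{c_qt+\P(\pm W_n>t)\},\qquad L_n:=\max(L_n^+,L_n^-)\leqslant(1+c_q)\kappa_n .
\]

\begin{thm}\label{TA}
\begin{enumerate}
\item[a)] $\sup_{X\in\cA}\Delta_n(X)\leqslant L_n+o(\kappa_n)$.
\item[b)] If $Y\geqslant q$, then $\sup_{X\in\cA}\Delta_n(X)\geqslant(e^{-1}-o(1))\kappa_n$. If moreover
\begin{equation}\label{BAL}
\liminf_{n\to\infty}\,\min\{\P(W_n>0),\P(W_n<0)\}>0,
\end{equation}
then $\sup_{X\in\cA}\Delta_n(X)\sim L_n$.
\item[c)] Under the same respective assumptions, a single process in $\cA$ satisfies the lower bounds of b) along a sequence of integers tending to infinity.
\end{enumerate}
\end{thm}

\begin{proof}
a) Let $t_*:=(1+1/c_q)\kappa_n$. The infima $L_n^\pm$ may be restricted to $0\leqslant t\leqslant t_*$. For such $t$, (\ref{SAND}) and Lemma \ref{POI} give
\begin{align*}
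\P(M_n^{(q)}\leqslant x)&\leqslant\P\big(T>\lceil m(1-t)\rceil\big)+\P(-W_n>t)\\
&\leqslant\Pi_n(x)-c_q\log(1-t)+\P(-W_n>t)+C/n,\\
\P(M_n^{(q)}\leqslant x)&\geqslant\P\big(T>\lfloor m(1+t)\rfloor+1\big)-\P(W_n>t)\\
&\geqslant\Pi_n(x)-c_qt-\P(W_n>t)-C/n .
\end{align*}
Since $1/n=o(\kappa_n)$, part a) follows. This is the argument of \cite{RO,SK} in quantitative form.

b) Let $\{U_k\}$ be i.i.d.\ uniform on $(0,1)$. Put $X_{S_k}:=U_k$, and $X_j:=0$ at all other times. As $Y_k\geqslant q$, we have $Z_k=(U_k,0,\ldots,0)$. Thus $X\in\cA$ under every coupling of the sequences $\{U_k\}$ and $\{Y_k\}$. At the level $x=1-q/m$,
\[
\{M_n^{(q)}\leqslant x\}=\{T>N_n\},\qquad \Pi_n(x)=H(q)+O(1/n),\qquad -qH'(q)=c_q,
\]
and $H(q)\in(0,1)$ does not depend on $n$. Every coupling of $T$ and $N_n$ extends to the two sequences, by sampling each from its conditional law. Define
\[
\Lambda_n^\pm:=\inf_{t\geqslant-\kappa_n}\{c_qt+\P(\pm W_n>t)\}\leqslant L_n^\pm .
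\]
For an integer $k=m(1-t)$, consider $\P(T>k)+\P(N_n<k)-H(q)$.
\begin{itemize}
\item If $t<-\kappa_n$, it is at least $1-\kappa_n-H(q)\geqslant c$.
\item If $-\kappa_n\leqslant t\leqslant t_*$, it equals $c_qt+\P(-W_n>t)+o(\kappa_n)$, uniformly in $t$.
\item If $t>t_*$, it is at least $c_qt_*-o(\kappa_n)$, by monotonicity of $\P(T>k)$.
\end{itemize}
By Lemma \ref{COUP}, some coupling has $\P(T>N_n)\geqslant H(q)+\Lambda_n^--o(\kappa_n)$.

Applied to the pair $N_n+1,T$, the lemma gives a coupling with $\P(T\leqslant N_n)\geqslant\inf_k\{\P(N_n>k)+\P(T\leqslant k)\}$. The same three cases, now with $k=m(1+t)$, bound this infimum below by $1-H(q)+\Lambda_n^+-o(\kappa_n)$. Therefore
\begin{equation}\label{LAM}
\sup_{X\in\cA}\Delta_n(X)\geqslant\max(\Lambda_n^+,\Lambda_n^-)-o(\kappa_n).
\end{equation}

We claim that this maximum is at least $\kappa_n/e$. Otherwise there are $t_\pm\geqslant-\kappa_n$ with $c_qt_\pm+\P(\pm W_n>t_\pm)<\kappa_n/e$. Then $t_\pm<\kappa_n$ and
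\[
1-\P(-t_-\leqslant W_n\leqslant t_+)<2\kappa_n/e-c_q(t_++t_-)<1 .
\]
This forces $t_++t_-\geqslant0$. Hence $\delta:=\max(t_+,t_-,2\kappa_n/e)<\kappa_n$ satisfies $\P(|W_n|>\delta)\leqslant\delta$, a contradiction. The claim gives the first assertion, and also $L_n\asymp\kappa_n$. Under (\ref{BAL}), negative $t$ do not contribute to $\Lambda_n^\pm$, so $\Lambda_n^\pm=L_n^\pm$ and the second assertion follows.

c) Suppose that the joint law of the first $l$ pairs $(Y_k,U_k)$ has been fixed. Make the later pairs independent of these, and let $T'$ and $N_n'$ be computed from the later pairs alone. Then $|N_n-N_n'|\leqslant S_l$, and $T=T'+l$ outside an event of probability at most $lq/m$. Since $\E S_l<\infty$, there are integers $s_n=o(\sqrt n)$ with $\P(2S_l>s_n)=o(n^{-1/2})$. By (\ref{ROOT}),
\[
\P\big(|(T-N_n)-(T'-N_n')|>s_n\big)=o(\kappa_n)
\]
under every coupling of the later pairs. Shifting $T'$ by $s_n$ changes its distribution function by at most $s_nq/m=o(\kappa_n)$. We repeat the two couplings of b) with $N_n'$ in place of $N_n$ and with $T'-s_n$, respectively $T'+s_n$, in place of $T$. This shows that the bound (\ref{LAM}) is attained without changing the first $l$ pairs.

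At stage $i$, choose $n>l$ so large that the $o(\kappa_n)$ term is below $\kappa_n/i$. The event $\{M_n^{(q)}\leqslant x\}$ depends only on the first $n$ pairs. Fix their law and continue with $l=n$. Both resulting sequences are i.i.d.
\end{proof}

The couplings above concentrate their effect on a short range of sample sizes. Stationarity of the cycles prevents this, and averaging over the sample size removes the effect. Let $b_{n,s}:=(\E|S_n/n-\mu|^s)^{1/s}$.

\begin{thm}\label{TS}
\begin{enumerate}
\item[a)] $\sup_{X\in\cS}\Delta_n(X)\leqslant Cb_n$.
\item[b)] If $\E Y^s<\infty$ for some $s>1$, then $n^{-1}\sum_{j=n}^{2n}\Delta_j(X)\leqslant Cb_{n,s}$ for all $X\in\cA$.
\item[c)] If $Y\geqslant q$, then $\sup_{X\in\cS}\Delta_n(X)\geqslant cb_n$, and a single process $X\in\cA$ satisfies $\Delta_n(X)\geqslant cb_n$ for all large $n$.
\end{enumerate}
\end{thm}

\begin{proof}
Comparing (\ref{SAND}) with the event $\{T>m\}$ and using Lemma \ref{POI}, we get
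\begin{equation}\label{BAD}
\big|\P(M_n^{(q)}\leqslant x)-\Pi_n(x)\big|\leqslant\P\big(|T-m|\leqslant|N_n-m|+1\big)+C/n .
\end{equation}
Let $R:=2+2\max_{k\leqslant2n+1}|S_k-k\mu|$. Symmetrization and L\'evy's inequality give $\E R\leqslant Cnb_n$.

a) For $0\leqslant i<h:=\lfloor m/2\rfloor$, let $T^{(i)}$ and $N_n^{(i)}$ be computed after deleting the first $i$ cycles. Call $i$ \emph{bad} if the event on the right of (\ref{BAD}) holds for them. We always have $|N_n^{(i)}-m|+1\leqslant R$, so a bad $i$ satisfies $|T^{(i)}-m|\leqslant R$.

There are at most $q(2R+1)$ bad indices. This is clear if $R\geqslant m/2$. Otherwise the smallest bad index $i_0$ has $T^{(i_0)}>h$, so fewer than $q$ of $K_{i_0+1},\ldots,K_h$ are positive. The number $i+T^{(i)}$ can differ from $i-1+T^{(i-1)}$ only if $K_i>0$. It therefore takes at most $q$ values for $i_0\leqslant i<h$, and each value allows at most $2R+1$ bad indices.

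By stationarity all indices are equally likely to be bad. So the probability on the right of (\ref{BAD}) is at most $q(2\E R+1)/h\leqslant Cb_n$.

b) Rank the $\zeta_k$, breaking ties by independent uniform variables. Call $k$ a \emph{record} if $\zeta_k$ is among the $q$ largest of $\zeta_1,\ldots,\zeta_k$. Whatever the level $x$, the index $T$ is a record. Relative ranks of an i.i.d.\ sequence are independent, so the number $V$ of records in $[m/2,3m]$ is a sum of independent indicators with means $q/k$. All its moments are therefore bounded in $n$.

For $n\leqslant j\leqslant2n$ we have $|N_j-j/\mu|+1\leqslant R$, and (\ref{BAD}) yields
\[
\Delta_j(X)\leqslant\P(R>m/2)+\P\big(|k-j/\mu|\leqslant R\text{ for some record }k\in[m/2,3m]\big)+C/n .
\]
The first term is at most $Cb_n$. The sum of the second terms over $j$ is at most $\E[V(2\mu R+1)]\leqslant Cnb_{n,s}$, by the inequalities of H\"older and Doob.

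c) Let $\{U_k\}$ be i.i.d.\ uniform and put $X_j:=U_k$ on the whole $k$-th cycle. Again $X\in\cA$ under every coupling. For $0<x<1$ we now have $T=\min\{k:U_k>x\}$ and $\Pi_n(x)=x^m$. Writing $\nu:=\nu_n$, we also have
\begin{equation}\label{PLAT}
\{M_{n+q-1}^{(q)}\leqslant x\}=\{T>\nu\},
\end{equation}
because a cycle above $x$ that starts by time $n$ supplies $q$ exceedances by time $n+q-1$. Take $x=e^{-\lambda/n}$, with a small constant $\lambda\in(0,1)$ chosen below. By (\ref{ROOT}), it suffices to find couplings with
\begin{equation}\label{GOAL}
x^m-\P(T>\nu)\geqslant cb_n-C/n .
\end{equation}

\emph{Step 1: the coupling.} Take a family of disjoint integer intervals of even length, and make the pairs $(Y_k,U_k)$ from different intervals independent. Outside the intervals use the product law. For an interval with left half $J$ and right half $I$, each of size $\ell$, let $\Sigma:=\sum_{k\in I}Y_k$ and let $\Sigma'$ be an independent copy of $\Sigma$. Define
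\[
f_I:=\E[\operatorname{sgn}(\Sigma'-\Sigma)\mid\Sigma],\qquad
g_J:=\begin{cases}1&\text{if }\max_{k\in J}U_k\leqslant2^{-1/\ell},\\-1&\text{otherwise.}\end{cases}
\]
On this interval, use the density $1+f_Ig_J$ with respect to the product law. Both factors are centred and bounded by $1$, so $\{Y_k\}$ and $\{U_k\}$ are each i.i.d.

For the single process we take the intervals $[2^i,2^{i+1})$, $i\geqslant1$. For the process in $\cS$ we tile $\mathbb Z$ by intervals of length $2\lfloor m/32\rfloor$, with a uniformly random phase, and argue conditionally on the phase. In either case some interval $J_0\cup I_0$ lies in $[1,m/8]$ and has $\ell\geqslant cn$. From now on $\ell,\Sigma,\Sigma'$ refer to this interval, and $k_0:=\max I_0$.

\emph{Step 2: comparison with independence.} Condition on $T=k+1$. The law of $(Y_1,\ldots,Y_k)$ is then a marginal of the density $\prod_I(1+w_If_I)$, where $I$ runs over the right halves meeting $[1,k]$ and $w_I:=\E[g_J\mid T=k+1]$. The corresponding left halves lie in $(-\infty,k]$, where the conditioning can only lower the $U$'s. Thus $0\leqslant w_I\leqslant1$. For $k\geqslant k_0$ we have $w_{I_0}=x^{-\ell}-1\geqslant c\lambda$.

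All the factors, and the indicator of $\{S_k<n\}$, are nonnegative nonincreasing functions of the $Y$'s. By Harris's inequality \cite{HAR}, such functions are positively correlated under a product law. Hence
\[
\P(S_k<n\mid T=k+1)\geqslant\P(S_k<n)+\mathbf 1_{\{k\geqslant k_0\}}\,w_{I_0}\E[f_{I_0};S_k<n],
\]
and the last expectation is nonnegative. Multiplying by $(1-x)x^k$ and summing over $k<n$, we obtain
\begin{equation}\label{GAIN}
\P(T>\nu)\leqslant\E x^\nu-\frac{c\lambda^2}{n}\,\Gamma,\qquad
\Gamma:=\sum_{k\geqslant k_0}\E[f_{I_0};S_k<n]\geqslant0 .
\end{equation}

\emph{Step 3: the size of $\Gamma$.} For $k\geqslant k_0$ put $\hat S_k:=S_k-\Sigma$, which is independent of $(\Sigma,\Sigma')$. Exchanging $\Sigma$ and $\Sigma'$ shows that
\[
\Gamma=\E\,\#\{k\geqslant k_0:n-\Sigma'\leqslant\hat S_k<n-\Sigma\}.
\]
By Markov's inequality, $\hat S_{k_0}\leqslant n/4$ with probability at least $1/2$. Given such a value, the renewal theorem shows that an interval of length $y$ in $[n/2,\infty)$ contains on average at least $cy-C$ of the points $\hat S_k$. Therefore
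\[
\Gamma\geqslant c\,\big(\E(\Sigma'-\Sigma)_+-\E(\Sigma'-n/2)_+\big)-C .
\]
By Jensen's inequality, $\E(\Sigma'-\Sigma)_+\geqslant\ell b_\ell/2\geqslant cnb_n$. Let $\bar Y:=\min(Y,n)$, so that $\E(Y-\bar Y)\leqslant\eps_n$ and $\E\bar Y^2\leqslant n\eps_n$. Truncating the summands of $\Sigma'$ at $n$, and using $\ell\mu\leqslant n/4$ and $(y-n/4)_+\leqslant y^2/n$, we get
\[
\E(\Sigma'-n/2)_+\leqslant\ell\eps_n+\ell\operatorname{Var}(\bar Y)/n\leqslant2n\eps_n .
\]
Thus $\Gamma/n\geqslant(cb_n-C\eps_n)_+$.

\emph{Step 4: the error under independence.} Wald's identity and (\ref{OVER}) give $\E(\nu-m)\geqslant cn\eps_n-C$. Let $\bar S_k$ be the sums of the truncated lengths and $\bar\mu:=\E\bar Y$. Then
\[
\mu(\nu-m)=(\bar S_\nu-n)-(\bar S_\nu-\bar\mu\nu)+(\mu-\bar\mu)\nu .
\]
Each term has second moment at most $Cn^2\eps_n$. For the first, use $0\leqslant\bar S_\nu-n\leqslant\min(n,S_\nu-n)$ and (\ref{OVER}). For the second, use Wald's second identity and $\nu\leqslant n$. The third is at most $n\eps_n$, and $\eps_n\leqslant\mu$. Taylor's formula now gives
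\[
x^m-\E x^\nu\geqslant\frac{\lambda}{en}\E(\nu-m)-\frac{\lambda^2}{2n^2}\E(\nu-m)^2\geqslant(c\lambda-C\lambda^2)\eps_n-\frac Cn .
\]
Fix $\lambda$ so that the last bracket is positive. Together with (\ref{GAIN}) and Step 3,
\[
x^m-\P(T>\nu)\geqslant c\eps_n+(cb_n-C\eps_n)_+-C/n ,
\]
which implies (\ref{GOAL}).
\end{proof}

For independent cycles, the fluctuations of $N_n$ cancel to first order, and the longest cycles determine the worst error.

\begin{thm}\label{TI}
We have $\sup_{X\in\cI}\Delta_n(X)\asymp a_n$. If $Y$ is unbounded, there is a Markov chain $X\in\cI$ on a countable subset of $\mathbb R$, the same for every $q$, with $\Delta_n(X)\geqslant ca_n$ for all large $n$.
\end{thm}

\begin{proof}
\emph{The upper bound.} We use a Lindeberg-type telescoping over the cycles. Put $\theta:=p/\mu$ and $\lambda:=n\theta$, and let $(Y,K)$ be distributed as $(Y_1,K_1)$. For an integer $i\leqslant q$, let $\phi_i(t)$ be the probability that a Poisson$(\theta t_+)$ number of independent cluster sizes add up to less than $i$. Thus $\phi_i=0$ for $i\leqslant0$, and $\phi_q(n)=H(\lambda)$. For $t>0$,
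\begin{equation}\label{GEN}
\mu\phi_i'(t)=\E[\phi_{i-K}(t)-\phi_i(t)],\qquad
|\phi_i'(t)|\leqslant C\theta e^{-\theta t/2},\qquad|\phi_i''(t)|\leqslant C\theta^2e^{-\theta t/2}.
\end{equation}

The sequence $\phi_{q-K_1-\cdots-K_k}(n-S_k)$ equals $H(\lambda)$ at $k=0$ and $\mathbf 1_{\{T>\nu_n\}}$ at $k=\nu_n$, and it vanishes for $k\geqslant T$. Its conditional increments have the form
\[
r_i(t):=\E\phi_{i-K}(t-Y)-\phi_i(t).
\]
Also $0\leqslant\P(M_n^{(q)}\leqslant x)-\P(T>\nu_n)\leqslant\P(T=\nu_n)$. Let $w(j):=\P(S_k=j\text{ for some }k<T)$ and $\rho(t):=\max_{i\leqslant q}|r_i(t)|+\P(Y\geqslant t,K>0)$. Summing the increments gives
\begin{equation}\label{TEL}
\big|\P(M_n^{(q)}\leqslant x)-H(\lambda)\big|\leqslant\sum_{t=1}^nw(n-t)\rho(t).
\end{equation}
By Wald's identity, $\E S_T=\mu\E T\leqslant q/\theta$. Hence $w(j)\leqslant\P(S_T>j)\leqslant\min(1,q/(\theta j))$.

With $\psi:=\phi_{i-K}-\phi_i$, the identity in (\ref{GEN}) shows that
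\[
r_i(t)=\E[\phi_i(t-Y)-\phi_i(t)+Y\phi_i'(t)]+\E[\psi(t-Y)-\psi(t);K>0].
\]
On $\{2Y\leqslant t\}$ we apply Taylor's formula, and then (\ref{OM}) and $\E[Y;K>0]\leqslant\omega(p)$. On $\{2Y>t\}$ we use $|\phi_i(t-Y)-\phi_i(t)|\leqslant C\min(1,\theta Y)$ and $|\psi|\leqslant1$. The result is
\[
\rho(t)\leqslant C\theta e^{-\theta t/4}\omega(p)+C\E\big[\min(1,\theta Y)+\mathbf 1_{\{K>0\}}+\theta Ye^{-\theta t/2};\,2Y>t\big].
\]
Summation over $t$, with (\ref{OM}) again, gives
\[
\sum_{t\geqslant1}\rho(t)\leqslant C\omega(p),\qquad
\sum_{n/2<t\leqslant n}\rho(t)\leqslant Ce^{-\lambda/8}\omega(p)+C\E[Y;4Y>n].
\]
Splitting (\ref{TEL}) at $t=n/2$, we bound it by $C\omega(p)/\max(1,\lambda)+C\eps_n$. By concavity, $\omega(p)\leqslant\mu\max(1,\lambda)\,\omega(1/n)$. Now (\ref{OM}) and Lemma \ref{POI} yield $\Delta_n(X)\leqslant Ca_n$.

\emph{The lower bound for unbounded $Y$.} We place the highest values in the longest cycles. For i.i.d.\ uniform $U_k$, define
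\[
Y_k:=Q(U_k),\qquad V_k:=\lceil-\log_2U_k\rceil,\qquad X_j:=V_k-\frac1{S_k-j+2}\quad\text{for }S_{k-1}<j\leqslant S_k .
\]
The value $X_j$ determines $V_k$ and the time left in the cycle, so $X$ is a Markov chain. Take the integer level $x$ for which $p=2^{-x}\in(1/(2n),1/n]$. The $k$-th cycle lies entirely above $x$ if $U_k<p$, and entirely below $x$ otherwise. Cycles above $x$ have length at least $Q(p)$, and $Q(p)\to\infty$. So $T=\min\{k:U_k<p\}$, identity (\ref{PLAT}) holds, and $\Pi_{n+q-1}(x)=e^{-mp}+O(1/n)$.

Let $\eta:=p/(\mu-\omega(p)/2)$. Since $\eta Q(p)\to0$,
\begin{equation}\label{TILT}
\E[e^{\eta Y_1};U_1\geqslant p]\leqslant1-\eta\,\omega(p)/2+\eta^2\E[Y^2;Y\leqslant Q(p)]\leqslant1 .
\end{equation}
The last step uses $pQ(p)\leqslant\omega(p)$ and the relation $\E[Y^2;Y\leqslant y]=o(y)$, which follows from $\mu<\infty$. Thus $e^{\eta S_k}\mathbf 1_{\{T>k\}}$ is a supermartingale. Stopping it at $\nu_n$ gives
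\[
\P(T>\nu_n)\leqslant e^{-\eta n}\leqslant e^{-mp}-c\,\omega(p).
\]
As $\omega(p)\asymp a_n$ and $na_n\to\infty$, the lower bound follows.

\emph{The lower bound for bounded $Y$.} Here $a_n\asymp1/n$. Take i.i.d.\ uniform $U_k$ independent of $\{Y_k\}$. Build two processes by putting $U_k$ at the last, respectively the first, position of the $k$-th cycle, and zeros elsewhere. They have the same $\Pi_n$. At $x=1-q/m$, their values of $\P(M_n^{(q)}\leqslant x)$ differ by $\P(T=N_n+1,\,S_{N_n}<n)$. For $m/2\leqslant k\leqslant2m$ we have $\P(T=k)=\binom{k-1}{q-1}p^q(1-p)^{k-q}\geqslant c/n$. So the difference is at least $c(1-u_n-o(1))/n$, and $\limsup u_n<1$.
\end{proof}

One might try to reduce the error by changing $G$ or the coefficients $\gamma_{q,j}$. Consider any approximation $\tilde\Pi_j(x)=\tilde G(x)^jP_x(j)$, where $\tilde G(x)\in[0,1]$ and the $P_x$ are polynomials of degree less than a fixed $r$. Denote its uniform error at time $j$ by $\tilde\Delta_j(X)$.

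\begin{cor}\label{FREE}
\begin{enumerate}
\item[a)] Let $Y\geqslant q$ and $b_{n,s}=o(\kappa_n)$ for some $s>1$. For the process of Theorem \ref{TA}c) and every $\tilde\Pi$, we have $\max_{n/2\leqslant j\leqslant n}\tilde\Delta_j(X)\geqslant c\kappa_n$ infinitely often.
\item[b)] Let $q=1$ and $\eps_n=o(a_n)$. There is a Markov chain $X\in\cI$ such that, for every $\tilde\Pi_j=\tilde G^{\,j}$, we have $\max(\tilde\Delta_n(X),\tilde\Delta_{2n}(X))\geqslant ca_n$ for all large $n$.
\end{enumerate}
\end{cor}

\begin{proof}
a) Put $l:=q+r$. Averaging over $1\leqslant h\leqslant n/(2l)$ and using Theorem \ref{TS}b), we find $h$ with $\sum_{i=1}^l\Delta_{n-ih}(X)\leqslant Cb_{n,s}$. For fixed $x$, the sequence $F(i):=(\Pi_{n-lh+ih}-\tilde\Pi_{n-lh+ih})(x)$ satisfies the linear recurrence with characteristic polynomial $(z-G(x)^h)^q(z-\tilde G(x)^h)^r$. Hence $|F(l)|\leqslant2^l\max_{0\leqslant i<l}|F(i)|$, as in Tur\'an's power sum method. It follows that
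\[
\Delta_n(X)\leqslant C\max_{n/2\leqslant j\leqslant n}\tilde\Delta_j(X)+Cb_{n,s},
\]
and Theorem \ref{TA}c) applies.

b) The assumption forces $Y$ to be unbounded. Keep $U_k,Y_k,V_k,x,p$ from the unbounded case above, but put $X_{S_k}:=V_k$ and $X_j:=j-S_k-1/(V_k+1)$ for $S_{k-1}<j<S_k$. This is a Markov chain, and $\{M_j^{(1)}\leqslant x\}=\{S_T>j\}$.

Now let $\eta$ solve $\E[e^{\eta Y_1};U_1\geqslant p]=1$. By (\ref{TILT}) and $e^y\geqslant1+y$, we have $p/\mu\leqslant\eta\leqslant p/(\mu-\omega(p))$. Optional stopping gives $\E[e^{\eta(S_{\nu_t}-t)};T>\nu_t]=e^{-\eta t}$. On this event the overshoot is at most $Q(p)=o(1/\eta)$. So (\ref{OVER}) implies
\[
\P(S_{T-1}\geqslant t)=\P(T>\nu_t)=e^{-\eta t}+O(\eps_n),\qquad1\leqslant t\leqslant2n .
\]
The length $Y_T$ is independent of $S_{T-1}$, and $\P(Y_T>n)\leqslant2\eps_n$. With $B:=\E e^{\eta\min(Y_T,n)}$, we obtain $\P(M_j^{(1)}\leqslant x)=Be^{-\eta j}+O(\eps_n)$ for $j=n$ and $j=2n$. Since $B-1\geqslant(\omega(p)-\eps_n)/\mu\geqslant ca_n$,
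\[
2\tilde\Delta_n(X)+\tilde\Delta_{2n}(X)\geqslant\P(M_n^{(1)}\leqslant x)^2-\P(M_{2n}^{(1)}\leqslant x)\geqslant ca_n .\qedhere
\]
\end{proof}

\begin{rmk}
The assumption $Y\geqslant q$ cannot simply be dropped from Theorems \ref{TA} and \ref{TS}. The vector $Z_k$ determines $\min(Y_k,q)$, so the three classes coincide when $Y\leqslant q$, and the worst error is then of order $1/n$. We make no claim about the exact order in $\cA$ or $\cS$ when $Y$ takes values both below and above $q$.
\end{rmk}

\section{Examples}\label{EX}

In the first two examples we assume $Y\geqslant q$ and use the identity $\{N_n<k\}=\{S_k>n\}$.

\subsection{Cycle lengths with a finite third moment}

Let $\E Y^3<\infty$, $\sigma^2:=\operatorname{Var}Y$ and $t_n:=\sigma\sqrt{(\log n)/(\mu n)}$. With $\Phi$ the standard normal distribution function, the Berry--Esseen theorem gives, for fixed $u>0$,
\[
\P(\pm W_n>ut_n)=1-\Phi\big((u+o(1))\sqrt{\log n}\big)+O(n^{-1/2}).
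\]
Divided by $t_n$, this tends to infinity for $u<1$ and to zero for $u>1$. Hence $\kappa_n\sim t_n$ and $L_n\sim c_qt_n$. The central limit theorem gives (\ref{BAL}), so
\[
\sup_{X\in\cA}\Delta_n(X)\sim\frac{q^qe^{-q}}{(q-1)!}\,\sigma\sqrt{\frac{\log n}{\mu n}},\qquad
\sup_{X\in\cS}\Delta_n(X)\asymp\frac1{\sqrt n}.
\]
Since $b_{n,2}=\sigma/\sqrt n$, Corollary \ref{FREE}a) applies. By Theorem \ref{TS}b), a given process can have $\Delta_n(X)\geqslant c\kappa_n$ only on a set of integers of density zero. Thus the subsequence in Theorem \ref{TA}c) is unavoidable. If $Y$ is unbounded, then $\eps_n=O(1/n)=o(a_n)$, and Corollary \ref{FREE}b) applies for $q=1$.

\subsection{Cycle lengths with a power tail}

Let $\P(Y>y)\sim Ay^{-\alpha}$ with $1<\alpha<3$, and put $t_n:=n^{-(\alpha-1)/(\alpha+1)}$. Fix $\beta$ with $\max(1/\alpha,1/2)<\beta<2/(\alpha+1)$. It is known that $\P(S_k-k\mu>y)\sim k\P(Y>y)$ uniformly in $y\geqslant k^\beta$; see \cite{DDS}. For $1/\beta<s<\min(\alpha,2)$ we have $\E e^{-h(Y-\mu)}\leqslant e^{Ch^s}$. Taking $h=k^{-1/s}$ shows that $\P(S_k-k\mu<-k^\beta)$ decays faster than any power of $k$. Therefore, for fixed $u>0$,
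\[
\P(-W_n>ut_n)\sim\frac A\mu\,u^{-\alpha}t_n,\qquad\P(W_n>ut_n)=o(t_n).
\]
The stable limit theorem gives (\ref{BAL}). Minimizing $c_qu+(A/\mu)u^{-\alpha}$, we find
\[
\sup_{X\in\cA}\Delta_n(X)\sim\Big(1+\frac1\alpha\Big)\Big(\frac{\alpha Ac_q^\alpha}{\mu}\Big)^{1/(\alpha+1)}n^{-(\alpha-1)/(\alpha+1)}.
\]
Convergence of moments in the stable limit theorem gives the order of $b_n$, and shows that $b_{n,s}\asymp b_n$ for $1<s<\min(\alpha,2)$. The order of $a_n$ follows from (\ref{OM}). The worst errors are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 &\cA&\cS&\cI\\\hline
1<\alpha<2&n^{-(\alpha-1)/(\alpha+1)}&n^{-(\alpha-1)/\alpha}&n^{-(\alpha-1)/\alpha}\\
\alpha=2&n^{-1/3}&\sqrt{(\log n)/n}&n^{-1/2}\\
2<\alpha<3&n^{-(\alpha-1)/(\alpha+1)}&n^{-1/2}&n^{-(\alpha-1)/\alpha}
\end{array}
\]
In each row $b_{n,s}=o(\kappa_n)$. Taking $2-1/\alpha<s<\min(\alpha,2)$ also gives $\eps_n\leqslant n^{1-s}\E Y^s=o(a_n)$. So the conditions on $Y$ in both parts of Corollary \ref{FREE} hold.

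\subsection{The geometric jump chain}

The chain of \cite[Section 3.1]{SK} jumps from $0$ to a geometrically distributed height and descends to $0$ by unit steps. Let each cycle end at $0$. Then $Y_k=\zeta_k+1$ is geometric and $a_n\asymp(\log n)/n$, so $\Delta_n(X)=O((\log n)/n)$ for every $q$.

For $q=1$ this order is exact. Each cycle begins with its maximum, so $\{M_n^{(1)}\leqslant x\}=\{T>\nu_n\}$. For a suitable integer $x$, the event $\{\zeta_k>x\}$ has the form $\{U_k<p\}$, with $Y_k=Q(U_k)$ and $p\asymp1/n$. The argument based on (\ref{TILT}) then applies unchanged and gives $\Delta_n(X)\asymp(\log n)/n$.

\end{document}
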